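# A Short Proof of Invertibility for Proximal-Parameter Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lange, van Os and van Dijk showed that the proximal-parameter (ProPar) filter, also called the implicit score-driven filter, forgets its initialization exponentially fast when the postulated density is log-concave and the penalty matrices satisfy a compatibility condition. We give a short, derivative-free proof that needs no auxiliary lemmas. Instead of multiplying contraction rates for the update and prediction steps, it controls both steps through a single Rayleigh quotient. The theorem is obtained with its original rate, and three of its hypotheses turn out to be unnecessary: differentiability, interior updates, and a non-expansive prediction step.

Keywords: Implicit score-driven filter, Invertibility, Log-concavity, Proximal point method.

## 1 Introduction

A filter has to be started somewhere, and its starting value is often little more than a guess. Likelihood-based inference therefore relies on invertibility: two paths computed from the same data should merge exponentially fast, wherever they begin (Straumann and Mikosch, 2006). Lange, van Os and van Dijk (2022; henceforth LOD) establish this property for the proximal-parameter (ProPar) filter in their Theorem 1. Their result allows for a vector of parameters, time-varying penalty matrices and a misspecified density.

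Their proof has three stages. The first analyzes the update through its first-order condition. The second derives one contraction rate for the update and another for the prediction, and multiplies them. The third converts the product into a rate for a time-invariant norm.

We show that neither the first-order condition nor the two separate rates are needed. The distance between two current predictions, and the distance between the next two, can both be bounded in terms of one Rayleigh quotient. Dividing these bounds gives LOD's contraction coefficient at once. The resulting proof has three features.

1. It is self-contained. It uses the definitions of a maximizer and of concavity, the expansion of a square, and the monotonicity of one fraction (Appendix A.1).

2. It proves more from less (Theorem 1). The log density may have kinks, the update may lie on the boundary of the parameter space, and the prediction step may be expansive.

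3. It also yields the refined constants found in later work, at a cost of a few more lines (Corollary 1).

Section 2 describes the filter. Section 3 states the results and compares the proofs. For completeness, it also covers LOD's second theorem, on contraction towards the pseudo-truth. Section 4 gives two illustrations and Section 5 concludes. The proofs are in the Appendix.

### 1.1 Related literature

Two strands of work are relevant. The first concerns the stability of implicit filters. The journal version of LOD (Lange et al., 2026) keeps the three-stage argument and sharpens the rate of the update step for twice continuously differentiable log densities. Donker van Heel et al. (2026) take a constant penalty and allow some non-concavity, expressed through a bound on the Hessian. Their rate is again a prediction rate times an update rate. Hansen and Tong (2026, Appendix E) bound the Lipschitz constant of the update by integrating its Jacobian along segments. Our step-by-step comparison is with the 2022 proof, which assumes the least smoothness of these. For Lange et al. (2026) and Donker van Heel et al. (2026), we rely on the statements and outlines in the main texts of the arXiv versions.

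The second strand is convex analysis. The non-expansiveness of proximal maps is due to Moreau (1965) and underlies the algorithm of Rockafellar (1976). Our inequality (A.1) is a form of this classical fact. We derive it by the textbook device of perturbing an optimizer along a segment (e.g., Bauschke and Combettes, 2017, Ch. 12), applied to two optimizers at once, and claim no novelty for it. The contribution is the joint treatment of update and prediction in (A.3), and the shorter proof and weaker hypotheses that result.

## 2 Proximal-parameter framework

### 2.1 Prediction-update recursion

Let $\Theta\subseteq\mathbb R^K$ be non-empty and convex, and let $\ell_t(\theta):=\log p(y_t|\theta)\in[-\infty,\infty)$ be the postulated log density of observation $y_t$. We write $\|\cdot\|$ for the Euclidean norm. For a symmetric positive-definite matrix $P$, we write $\langle v,w\rangle_P:=v'Pw$ and $\|v\|_P^2:=v'Pv$. The symbols $\preceq$ and $\prec$ denote the usual ordering of symmetric matrices.

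Starting from $\theta_{0|0}\in\Theta$, the filter computes, for $t\ge1$,

$$\theta_{t|t-1}=\omega_t+\Phi\,\theta_{t-1|t-1}, \tag{1}$$

$$\theta_{t|t}\in\underset{\theta\in\Theta}{\operatorname{argmax}}\Big\{\ell_t(\theta)-\tfrac12\|\theta-\theta_{t|t-1}\|_{P_t}^2\Big\}. \tag{2}$$

Here $\Phi$ is a $K\times K$ matrix and the penalty $P_t$ is symmetric positive definite. LOD take the intercept $\omega_t$ to be constant. A tilde marks a second path, started from $\tilde\theta_{0|0}\in\Theta$ and computed with the same $\ell_t$, $P_t$, $\omega_t$ and $\Phi$.

### 2.2 Assumptions

**Assumption 1 (Existence)** *With probability one, the maximum in (2) is finite and attained, for each path considered.*

**Assumption 2 (Log-concavity)** *With probability one, $\ell_t+\frac{\alpha_t}{2}\|\cdot\|^2$ is concave on $\Theta$, where $\alpha_t\ge0$. That is, for all $a,b\in\Theta$ and $0<s<1$,*

$$\ell_t\big((1-s)a+sb\big)\ \ge\ (1-s)\ell_t(a)+s\,\ell_t(b)+\tfrac{\alpha_t}{2}s(1-s)\|a-b\|^2. \tag{3}$$

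The first assumption follows from LOD's Assumptions 1 and 2, and the second is their Assumption 5. We do not impose their Assumptions 3 (interior solution) and 4 (differentiability).

## 3 Theory

### 3.1 Stability

Define

$$L_t:=\lambda_{\max}(P_t),\qquad m_t:=\lambda_{\min}(P_t-\Phi'P_t\Phi),\qquad \kappa_t:=\frac{L_t-m_t}{L_t+2\alpha_t}. \tag{4}$$

Thus $\kappa_t$ is the contraction coefficient in LOD's equation (15).

**Theorem 1 (Invertibility)** *Let Assumptions 1 and 2 hold for all $t\ge1$. Suppose there are matrices $\bar P\succ A\succ0$ and scalars $\rho_t>0$ such that, with probability one,*

$$\kappa_tP_t+\rho_tA\ \preceq\ \rho_t\bar P\ \preceq\ P_t\qquad\text{for all }t\ge1. \tag{5}$$

*Take any $\delta\in(0,1)$ with $\bar P-A\preceq\delta\bar P$. Then, with probability one,*

$$\|\theta_{t+1|t}-\tilde\theta_{t+1|t}\|_{\bar P}^2\ \le\ \delta\,\|\theta_{t|t-1}-\tilde\theta_{t|t-1}\|_{\bar P}^2\qquad\text{for all }t\ge1. \tag{6}$$

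*In particular, $c^t\|\theta_{t|t-1}-\tilde\theta_{t|t-1}\|_*^2\to0$ almost surely, for every $c\in(1,1/\delta)$ and every norm $\|\cdot\|_*$.*

Because $A\succ0$, every $\delta$ close enough to one is admissible. So is the rate $\delta=1-\lambda_{\min}(A)/\lambda_{\max}(\bar P)$ from LOD's proof. Condition (5) is their condition (17), so Theorem 1 contains their invertibility theorem. It omits their further requirement that either $P_t\succ\Phi'P_t\Phi$, or $P_t\succeq\Phi'P_t\Phi$ and $\alpha_t>0$. Hence $m_t$ may be negative.

The idea is as follows. Let $u$ be the difference between the two updates at time $t$, and let $r:=\|u\|_{P_t}^2/\|u\|^2$. In units of $\|u\|^2$, the squared $P_t$-distance between the current predictions is at least $r+2\alpha_t$, and that between the next predictions is at most $r-m_t$. Over one period, the squared distance is therefore multiplied by at most

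$$\frac{r-m_t}{r+2\alpha_t}. \tag{7}$$

This fraction increases with $r$. Its value at the largest possible $r$, namely $L_t$, is exactly $\kappa_t$.

### 3.2 Relationship with the existing proofs

LOD's Appendices B.4–B.6 reach $\kappa_t$ through the factorization

$$\kappa_t=\frac{L_t-m_t}{L_t}\cdot\frac{L_t}{L_t+2\alpha_t}, \tag{8}$$

in which the factors bound the squared Lipschitz constants of the prediction and the update. Each factor requires its own conversion between the Euclidean and weighted norms. The first also requires $m_t\ge0$, and is placed in $[0,1]$ by an inequality for the eigenvalues of a sum. The second rests on the first-order condition, the monotonicity of the gradient and Young's inequality. A third norm conversion then produces a time-varying rate for $\|\cdot\|_{\bar P}$, which is bounded uniformly.

Our proof shares two things with theirs: the lower bound $r+2\alpha_t$, which is the inequality in their Lemma 1 and is proved here from the definitions, and the use of (5) to pass to $\|\cdot\|_{\bar P}$. The calculus, the eigenvalue inequality and the three intermediate rates disappear.

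Moreover, (7) is not a rearrangement of (8). The factorization takes the worst direction for each step separately, whereas (7) uses the fact that the vector leaving the update is the one entering the prediction. Section 4.2 gives a filter for which (7) succeeds and no product of Lipschitz constants in a common norm can.

The refined constants in the later literature come from the same calculation.

**Corollary 1 (Refined rates)**

*(a) Theorem 1 remains true if $\kappa_t$ in (5) is replaced by*

$$\kappa_t^\sharp:=\frac{L_t-m_t}{L_t}\Big(\frac{L_t}{L_t+\alpha_t}\Big)^2. \tag{9}$$

*(b) Let $P_t=P$ be constant. For all $t\ge1$, let Assumption 1 hold, and let (3) hold almost surely with $\alpha_t=\alpha>-\lambda_{\min}(P)$, where $\alpha$ may be negative. Then, almost surely, $\|\theta_{t|t}-\tilde\theta_{t|t}\|_P^2\le\gamma^t\|\theta_{0|0}-\tilde\theta_{0|0}\|_P^2$ for all $t\ge1$, where*

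$$\gamma:=\|\Phi\|_P^2\max_{r\in\{\lambda_{\min}(P),\,\lambda_{\max}(P)\}}\Big(\frac{r}{r+\alpha}\Big)^2 \tag{10}$$

*and $\|\Phi\|_P$ is the induced operator norm.*

Part (a) incorporates the sharper update rate of Lange et al. (2026, Lemma 1). Part (b) is the rate for the implicit filter in Donker van Heel et al. (2026, Theorem 1). Neither part requires derivatives.

### 3.3 Global optimality

LOD's second theorem follows from the same expansion of a square. Its original proof is already brief, and we claim no simplification of it. Treat $\theta_{t|t-1}$ and $P_t$ as given, and let $\mathbb E$ denote expectation over $y_t$ under the true density.

**Theorem 2 (Contraction towards the pseudo-truth)** *Fix $t$ and let Assumption 1 hold. Suppose that, almost surely, $\theta_{t|t}$ is an interior point of $\Theta$ at which $\ell_t$ is differentiable. Let the non-random point $\theta_t^\star$ satisfy $\mathbb E\nabla\ell_t(\theta_t^\star)=0$ and $\sigma_t^2:=\mathbb E\|\nabla\ell_t(\theta_t^\star)\|_{P_t^{-1}}^2<\infty$. Put*

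$$G_t:=\big(\nabla\ell_t(\theta_{t|t})-\nabla\ell_t(\theta_t^\star)\big)'(\theta_{t|t}-\theta_t^\star).$$

*(a) If $2\,\mathbb EG_t\le-\sigma_t^2-C$ for some $C>0$, then*

$$\mathbb E\|\theta_{t|t}-\theta_t^\star\|_{P_t}^2\le\|\theta_{t|t-1}-\theta_t^\star\|_{P_t}^2-C.$$

*(b) If $\mathbb EG_t\le-\tilde\alpha_t\,\mathbb E\|\theta_{t|t}-\theta_t^\star\|^2$ for some $\tilde\alpha_t>0$, then*

$$\mathbb E\|\theta_{t|t}-\theta_t^\star\|_{P_t+2\tilde\alpha_tI_K}^2\le\|\theta_{t|t-1}-\theta_t^\star\|_{P_t}^2+\sigma_t^2.$$

LOD's Assumptions 6 and 7 supply the moment conditions. Their Assumption 8a imposes the hypothesis of (a) away from the pseudo-truth, and their Assumption 8b imposes that of (b). The conclusions are their inequalities (23) and (24).

## 4 Illustrations

### 4.1 Time-varying quantiles

LOD's growth-at-risk filter for the quantile at level $\tau\in(0,1)$ has $\Theta=\mathbb R$, $P_t=P>0$, $\Phi=\phi\in[0,1)$ and

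$$\ell_t(\theta)=\text{constant}-(y_t-\theta)\big(\tau-1[y_t\le\theta]\big).$$

Its exogenous regressor can be absorbed into $\omega_t$. Whenever the update is capped at the observation, it lies exactly on the kink of $\ell_t$, so the original theorem does not apply as stated. LOD mention subgradients as a possible way to relax differentiability.

Theorem 1 applies directly. The function $\ell_t$ is concave, and the penalized objective is continuous and tends to $-\infty$ as $|\theta|\to\infty$. With $\alpha_t=0$ we have $\kappa_t=\phi^2$, and (5) holds for $\rho_t=1$, $\bar P=P$ and $A=(1-\phi^2)P/2$.

### 4.2 An expansive prediction step

Postulate $y_t\sim\mathrm N(\theta,\frac12I_2)$ with $\Theta=\mathbb R^2$, so that $\alpha_t=2$, and take

$$P_t=P=\operatorname{diag}(1,4),\qquad \Phi=\operatorname{diag}(2,0).$$

Then $L_t=4$, $m_t=-3$ and $\kappa_t=7/8$. Condition (5) holds for $\rho_t=1$, $\bar P=P$ and $A=P/8$, so Theorem 1 gives invertibility.

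The update is affine in the prediction, with linear part $(P+2I_2)^{-1}P=\operatorname{diag}(1/3,2/3)$. An operator norm is at least the spectral radius. In any norm, therefore, the Lipschitz constants of the update and the prediction are at least $2/3$ and $2$, and their product is at least $4/3$. Stability is easy to check directly in this linear example. Its purpose is to separate the two methods of proof.

## 5 Conclusion

Invertibility of the ProPar filter reduces to the monotonicity of the fraction (7). Working with this fraction removes the need to assign contraction rates to the update and prediction steps separately, and with it the requirement that the prediction step be non-expansive. Because the proof compares only values of the objective, it covers non-smooth densities and constrained updates without modification.

## Appendix A: Proofs

### A.1 Theorem 1: Invertibility

Work on the probability-one event on which the hypotheses hold for all $t$. Fix $t$ and drop the time subscripts. Put $d:=\theta_{t|t-1}-\tilde\theta_{t|t-1}$ and $u:=\theta_{t|t}-\tilde\theta_{t|t}$, so that the next predictions differ by $\Phi u$. If $u=0$, then (6) is trivial. Otherwise let $r:=\|u\|_P^2/\|u\|^2\in(0,L]$.

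For $0<s<1$, move the two updates towards each other, to the points $\theta_{t|t}-su$ and $\tilde\theta_{t|t}+su$ of $\Theta$. By (3), the sum of the two log densities rises by at least $\alpha s(1-s)\|u\|^2$. The sum of the two penalties in (2) changes by exactly $s\langle d-u,u\rangle_P+s^2\|u\|_P^2$. Both updates were maximizers, so the first amount cannot exceed the second. Dividing by $s$ and letting $s\downarrow0$ gives

$$\langle d-u,u\rangle_P\ \ge\ \alpha\|u\|^2, \tag{A.1}$$

and hence

$$\|d\|_P^2=\|u\|_P^2+2\langle d-u,u\rangle_P+\|d-u\|_P^2\ \ge\ (r+2\alpha)\|u\|^2. \tag{A.2}$$

The definition of $m$ gives $\|\Phi u\|_P^2\le(r-m)\|u\|^2$. Condition (5) forces $\kappa<1$, that is, $m+2\alpha>0$. Therefore

$$\frac{\|\Phi u\|_P^2}{\|d\|_P^2}\ \le\ \frac{r-m}{r+2\alpha}\ =\ 1-\frac{m+2\alpha}{r+2\alpha}\ \le\ 1-\frac{m+2\alpha}{L+2\alpha}\ =\ \kappa. \tag{A.3}$$

By (5) and the choice of $\delta$,

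$$\rho\|\Phi u\|_{\bar P}^2\ \le\ \|\Phi u\|_P^2\ \le\ \kappa\|d\|_P^2\ \le\ \rho\|d\|_{\bar P-A}^2\ \le\ \rho\,\delta\|d\|_{\bar P}^2. \tag{A.4}$$

This is (6). The limit follows by iteration and the equivalence of norms on $\mathbb R^K$. $\square$

### A.2 Corollary 1: Refined rates

Keep the notation of Appendix A.1. The case $u=0$ is again trivial.

(a) By (A.1) and the Cauchy–Schwarz inequality, the term discarded in (A.2) satisfies

$$\|d-u\|_P^2\ \ge\ \frac{\alpha^2\|u\|^4}{\|u\|_P^2}\ \ge\ \frac{\alpha^2}{L}\|u\|^2.$$

Keeping it replaces $2\alpha$ by $2\alpha+\alpha^2/L$ in (A.2). The rest of the proof goes through with the same replacement, which turns $\kappa$ into $(L-m)/(L+2\alpha+\alpha^2/L)=\kappa^\sharp$.

(b) The derivation of (A.1) does not use the sign of $\alpha$. With the Cauchy–Schwarz inequality, it gives

$$(1+\alpha/r)\|u\|_P^2\ \le\ \langle d,u\rangle_P\ \le\ \|d\|_P\|u\|_P.$$

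The function $r\mapsto r/(r+\alpha)$ is positive and monotone on $[\lambda_{\min}(P),\lambda_{\max}(P)]$, so its maximum is at an endpoint. Since $d=\Phi(\theta_{t-1|t-1}-\tilde\theta_{t-1|t-1})$, we obtain $\|u\|_P^2\le\gamma\|\theta_{t-1|t-1}-\tilde\theta_{t-1|t-1}\|_P^2$. Iterating proves the claim. $\square$

### A.3 Theorem 2: Contraction towards the pseudo-truth

This is LOD's calculation in the present notation. As in Richtárik et al. (2024, Fact 1), regard $\theta_t^\star$ as the implicit update of the artificial prediction $\theta_t^\star-P_t^{-1}\nabla\ell_t(\theta_t^\star)$. Accordingly, put

$$u:=\theta_{t|t}-\theta_t^\star,\qquad d:=\theta_{t|t-1}-\theta_t^\star+P_t^{-1}\nabla\ell_t(\theta_t^\star).$$

The first-order condition $\nabla\ell_t(\theta_{t|t})=P_t(\theta_{t|t}-\theta_{t|t-1})$ gives $\langle d-u,u\rangle_{P_t}=-G_t$. The identity in (A.2) then yields

$$\|u\|_{P_t}^2\ \le\ \|d\|_{P_t}^2+2G_t. \tag{A.5}$$

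Because the score at $\theta_t^\star$ has mean zero, $\mathbb E\|d\|_{P_t}^2=\|\theta_{t|t-1}-\theta_t^\star\|_{P_t}^2+\sigma_t^2<\infty$. By (A.5), $G_t$ is bounded below by an integrable variable, so $\mathbb EG_t$ is well defined. Under either hypothesis it is finite, and then so is $\mathbb E\|u\|_{P_t}^2$. Taking expectations in (A.5) and inserting the assumed bound on $\mathbb EG_t$ proves (a) and (b). $\square$
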